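\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\relu}{\mathrm{ReLU}}

\begin{document}
\begin{frontmatter}

\title{Checking Conjunctions in Pooled Embeddings: Nearly Matching Bounds on the Number of Low-Dimensional Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schockaert showed that embeddings which accumulate $k$ properties by averaging need $k$ dimensions, and that conjunctions of these properties cannot be checked by a linear scoring function. We show that these limitations are two extreme cases of one trade-off. We consider scoring functions that add up $N$ heads, where each head is an arbitrary continuous function of an $r$-dimensional linear projection of the embedding. We assume that every set of properties has an embedding, that a property holds when its score is strictly positive, and that the conjunction of $k$ properties has to be recognised exactly, without a margin. For $c=k-r\geq\sqrt{k}$, we prove that the smallest possible $N$ satisfies
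$$
\frac{c^2}{4k}\;\leq\;\ln N\;\leq\;\frac{5c^2}{k}\ln\frac{ek}{c}.
$$
For $1\leq c<\sqrt k$, it lies between $c/(4\ln(c+1))$ and $c+1$. Polynomially many heads thus suffice when each head discards $O(\sqrt k)$ dimensions, but not when each discards $\omega(\sqrt{k\ln k})$ dimensions. Exponentially many are needed when $r\leq(1-\varepsilon)k$ for a fixed $\varepsilon>0$. The lower bounds hold for embeddings of any dimension, for averaging and summation, and for max-pooling with continuous property scores. For $c\geq\sqrt{k}$ and $r\geq 2$, the upper bound can also be achieved with ReLU networks as heads, with a larger constant in the exponent.
\end{abstract}

\end{frontmatter}

\section{Introduction}
When a neural network pools the embeddings of several sources, we may hope that the result records everything which at least one of the sources knew. Schockaert \cite{Sch} turned this hope into a formal requirement, the \emph{epistemic pooling principle}, and studied what it entails for the standard pooling operators. Two of his findings concern the size of the embeddings and the way in which they are read. First, every property needs a dimension of its own. Second, under the strict semantics, where a property holds if its score is positive, a linear function cannot check whether two or more properties hold together. The second finding matters for reasoning, because a propositional formula is entailed precisely when each of its countermodels has been excluded. For averaging and summation there is no alternative to the strict semantics, if scores are to be continuous.

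These two findings each rule out a single architecture. They do not tell us whether a few small non-linear modules could jointly do what one such module cannot. We therefore consider scoring functions of the form
\begin{align}\label{eqHeads}
\gamma(\e)=g_1(A_1\e)+\dots+g_N(A_N\e),
\end{align}
where each $A_j$ is a matrix with $r$ rows and each $g_j:\R^r\to\R$ is continuous. We call the summands \emph{heads}. Networks with one hidden layer and continuous activations are of this form with $r=1$, and layers of gated units with $r=2$. For larger $r$, a head may be a network of any depth and size behind a linear bottleneck. Since averaging commutes with linear maps, \eqref{eqHeads} also covers ensembles whose members each pool their own $r$-dimensional embeddings, after which their scores are added.

We ask how many heads are needed to check a conjunction of $k$ properties exactly. One head suffices if $r=k$, as we can take the minimum of the $k$ property scores. The relevant parameter is therefore $c=k-r$, the number of dimensions that each head has to do without. A classical identity for the product of $k$ numbers gives a solution with $2^c$ heads, and one may expect that every missing dimension indeed doubles the cost. This turns out to be far from true. Under the assumptions of Section \ref{secSetting}, we find the following:
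\begin{itemize}
\item At least $\exp(c^2/4k)$ heads are needed, whatever the dimension of the embeddings and however the heads are chosen. In particular, exponentially many heads are needed even if each has dimension $0.99k$.
\item For $c\geq\sqrt k$, this bound is attained up to a factor $O(\ln(ek/c))$ in the exponent. For $r\geq 2$, this remains true if the heads have to be ReLU networks.
\item For $c<\sqrt k$, only $c+1$ heads are needed, which is optimal up to a factor $O(\ln(c+1))$.
\end{itemize}
The transition from polynomially to superpolynomially many heads thus takes place between $c\approx\sqrt k$ and $c\approx\sqrt{k\ln k}$. The lower bound has to deal with heads that need not be differentiable, and with a task that only prescribes the sign of the output. It rests on a uniqueness property of differential operators that are of first order in each variable. The upper bound exploits the non-differentiability of the minimum, and the fact that a minimum shifts along with its arguments.

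Section \ref{secExamples} illustrates the main ideas, and Section \ref{secSetting} makes the setting precise. The lower bounds are proved in Section \ref{secLower} and the constructions are given in Section \ref{secUpper}. In Section \ref{secTradeoff} we combine them into our main result, Theorem \ref{thmMain}, and derive its consequences for reasoning. Earlier work is discussed in Section \ref{secRelated}.

\section{Illustrative examples}\label{secExamples}

\subsection{Why averaging makes conjunctions hard}
Consider the committee example from \cite{Sch}, where we need to decide whether the members of a committee jointly cover five topics. Suppose each member is represented by the indicator vector of their topics, and these vectors are averaged. The result $\x=(x_1,...,x_5)$ is non-negative, and all topics are covered iff all its coordinates are positive. In a large committee, a topic may be covered by a single member, so a positive coordinate can be arbitrarily small. A continuous function which is positive precisely for complete committees must then be \emph{equal to zero} whenever some $x_i=0$. The heads thus have to cancel each other exactly on five different hyperplanes, without cancelling in between.

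\subsection{Three heads for five topics}\label{secExFive}
The product $x_1x_2x_3x_4x_5$ has the required sign, and the classical identity writes it as a sum of four heads of dimension 3. We can do better by using a different function with the same sign. Let $z_1=\min(0,x_2-x_1,x_3-x_1)$ and $z_2=\min(0,x_5-x_4)$. Then
$$
\min(x_1,x_2,x_3)\cdot\min(x_4,x_5)= x_1\cdot\min(x_4,x_5)+z_1\cdot x_4+z_1\cdot z_2 .
$$
The three terms only depend on $(x_1,x_4,x_5)$, on $(x_2-x_1,x_3-x_1,x_4)$ and on $(x_2-x_1,x_3-x_1,x_5-x_4)$, respectively. What makes this work is that the minimum of a block of coordinates splits into two very unequal parts: one ignores a single direction, while the other ignores all but one. The saving grows quickly with the number of topics. For 100 topics, we will see that 13 heads of dimension 88 suffice, rather than $2^{12}$. In contrast, more than 4000 heads are needed if their dimension is 50.

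\section{Problem setting}\label{secSetting}
We use the strict semantics from \cite{Sch}. Let $\Pp$ be a finite set of properties and let $X\subseteq\R^n$ be the set of allowed embeddings. Each $p\in\Pp$ has a scoring function $\gamma_p:X\to\R$, and $\e\in X$ encodes the epistemic state
$$
\Gamma(\e)=\{p\in\Pp\mid\gamma_p(\e)>0\}.
$$
An operator $\diamond$ satisfies the \emph{epistemic pooling principle} if $\Gamma(\e\diamond\e')=\Gamma(\e)\cup\Gamma(\e')$ for all $\e,\e'\in X$. \emph{Exhaustiveness} means that every subset of $\Pp$ is encoded by some $\e\in X$. For $\Q\subseteq\Pp$, a function $\gamma_\Q$ is \emph{faithful} if for every $\e\in X$ we have
$$
\gamma_\Q(\e)>0\quad\Leftrightarrow\quad\Q\subseteq\Gamma(\e).
$$

\paragraph{Admissible schemes}
We call a choice of $X$ and $(\gamma_p)_{p\in\Pp}$ an \emph{admissible scheme} if it satisfies exhaustiveness and at least one of the following conditions.
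\begin{enumerate}
\item[(A)] The set $X$ is convex and averaging satisfies the epistemic pooling principle, or $X$ is a convex cone and summation satisfies it. No assumptions are made about the functions $\gamma_p$.
\item[(M)] We have $X=\R^n$ or $X=\,]{-\infty},z]^n$, every $\gamma_p$ is continuous, and component-wise max-pooling satisfies the epistemic pooling principle.
\item[(L)] The set $X$ is convex and every $\gamma_p$ is affine. No assumptions are made about pooling.
\end{enumerate}
The Hadamard product is not listed because, on the domains considered in \cite[Section 4.4]{Sch}, it does not allow non-trivial continuous scores under the strict semantics. All our constructions use the \emph{standard scheme}, where $\Pp=\{p_1,...,p_n\}$, $X=[0,+\infty[^n$ and $\gamma_{p_i}(\e)=e_i$. This scheme is admissible, and it satisfies the epistemic pooling principle for averaging, summation and max-pooling.

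\paragraph{Heads}
A \emph{head of dimension $r\geq 1$} is a function $\e\mapsto g(A\e)$, where $A$ is a matrix with $r$ rows and $g:\R^r\to\R$ is continuous. It is a \emph{ReLU head} if $g$ is computed by a finite ReLU network. We do not require $A$ to have full rank, and biases can be absorbed in $g$.

We will often use the following observation. Suppose a continuous function $h$ on $\R^k$ is invariant under all translations from a subspace $W$ of dimension $c<k$. Then $h$ is a head of dimension $k-c$. Indeed, if $A$ has $k-c$ rows and kernel $W$, and $B$ is a right inverse of $A$, then $h(\x)=h(BA\x)$. If $h$ is computed by a ReLU network, this shows that it is a ReLU head.

For $1\leq r<k$, we define $N(k,r)$ as the smallest $N$ such that, for some admissible scheme and some $\Q$ with $|\Q|=k$, there is a faithful $\gamma_\Q$ which is a sum of $N$ heads of dimension $r$. Note that the dimension $n$ of the embeddings is unrestricted.

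\paragraph{Notations}
Throughout, $c=k-r$ and $[k]=\{1,...,k\}$. We write $\mathbf{u}_i$ for the $i$\textsuperscript{th} unit vector, $|\x|=x_1+\dots+x_k$, and
$$
\Delta_k=\{\x\in[0,+\infty[^k\;\mid\;|\x|\leq1\}.
$$
A polynomial is \emph{multilinear} if it has degree at most 1 in each variable. For a polynomial $q$, we write $q(\partial)$ for the operator obtained by substituting $\partial/\partial x_i$ for the $i$\textsuperscript{th} variable. For $S\subseteq[k]$ we write $\partial_S=\prod_{i\in S}\partial/\partial x_i$.

\section{Lower bounds on the number of heads}\label{secLower}
We first show that every admissible scheme contains a piece of the standard scheme. This reduces the problem to a question about functions on $\Delta_k$, which we then answer by a counting argument.

\subsection{Reduction to a corner}
The next lemma builds on the descriptions of the positive and negative regions from \cite[Section 4]{Sch}. We include a full proof.

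\begin{lemma}\label{lemCorner}
Consider an admissible scheme and let $\Q=\{p_1,...,p_k\}\subseteq\Pp$. There is an affine map $T:\R^k\to\R^n$ with $T(\Delta_k)\subseteq X$ such that for all $\x\in\Delta_k$ and $i\in[k]$, we have $p_i\in\Gamma(T(\x))$ iff $x_i>0$.
\end{lemma}
\begin{proof}
\emph{Case (A).} If summation satisfies the pooling principle, then so does averaging, since $\mathbf{h}=(\e+\e')/2$ satisfies $\Gamma(\mathbf{h})=\Gamma(\mathbf{h}+\mathbf{h})=\Gamma(\e)\cup\Gamma(\e')$. So we consider averaging. For $\e,\e'\in X$, let $\mathbf{h}_\lambda=\lambda\e+(1-\lambda)\e'$. If $\lambda$, $\mu$ and $2\lambda-\mu$ belong to $[0,1]$, then $\mathbf{h}_\lambda$ is the average of $\mathbf{h}_\mu$ and $\mathbf{h}_{2\lambda-\mu}$, hence $\Gamma(\mathbf{h}_\mu)\subseteq\Gamma(\mathbf{h}_\lambda)$. Applying this in both directions shows that $\Gamma(\mathbf{h}_\lambda)$ is locally constant on $]0,1[$. It is thus equal to $\Gamma(\mathbf{h}_{1/2})=\Gamma(\e)\cup\Gamma(\e')$ on that interval. By induction, the state of a convex combination is the union of the states of the vectors that have a positive coefficient. It now suffices to choose $\e^0,...,\e^k\in X$ with $\Gamma(\e^0)=\emptyset$ and $\Gamma(\e^i)=\{p_i\}$, and to define
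\begin{align}\label{eqT}
T(\x)=(1-|\x|)\,\e^0+x_1\e^1+\dots+x_k\e^k .
\end{align}

\emph{Case (M).} The set $Z_i=\{\e\in X\mid p_i\notin\Gamma(\e)\}$ is non-empty and closed. By the pooling principle, it is closed under maxima and under decreasing coordinates. Let $\beta^i_l\in\,]{-\infty},+\infty]$ be the supremum of the $l$\textsuperscript{th} coordinate over $Z_i$. Suppose $\e\in X$ satisfies $e_l\leq\beta^i_l$ for all $l$. For each $\varepsilon>0$, the vector $\e-(\varepsilon,...,\varepsilon)$ then lies below the maximum of $n$ elements of $Z_i$, and it follows that $\e\in Z_i$. Hence $Z_i=\{\e\in X\mid\forall l\,.\,e_l\leq\beta^i_l\}$.

Choose $\e^i$ with $\Gamma(\e^i)=\{p_i\}$. There is a coordinate $l(i)$ such that
$$
\beta^i_{l(i)}<e^i_{l(i)}\leq\beta^j_{l(i)}\qquad\text{for all } j\in[k]\setminus\{i\}.
$$
These inequalities imply that $l(1),...,l(k)$ are distinct. Take a vector that encodes $\emptyset$, and replace its coordinate $l(i)$ by $(1-x_i)\beta^i_{l(i)}+x_i e^i_{l(i)}$, for each $i\in[k]$. Call the result $T(\x)$. For $\x\in\Delta_k$, it belongs to $X$. Its only coordinate that can exceed the corresponding bound of $Z_j$ is $l(j)$, and this happens iff $x_j>0$.

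\emph{Case (L).} For $S\subseteq[k]$, choose an embedding that encodes $\{p_i\mid i\in S\}$, and let $\mathbf{y}^S\in\R^k$ be its vector of scores for $p_1,...,p_k$. Let $\delta>0$ be the minimum of $y^S_i$ over all $S$ and $i\in S$. Every $\mathbf{t}\in[0,\delta]^k$ belongs to the convex hull of the vectors $\mathbf{y}^S$. Otherwise, some $\mathbf{w}$ would satisfy $\mathbf{w}\cdot(\mathbf{y}^S-\mathbf{t})<0$ for every $S$, which is false for $S=\{i\mid w_i>0\}$. As $X$ is convex and the scores are affine, there are thus $\e^0,\e^1,...,\e^k\in X$ with score vectors $\mathbf{0},\delta\mathbf{u}_1,...,\delta\mathbf{u}_k$. The map \eqref{eqT} then satisfies $\gamma_{p_i}(T(\x))=\delta x_i$.
\end{proof}

Let us call $f:\Delta_k\to\R$ a \emph{corner function} if it is continuous, it is zero whenever some $x_i=0$, and it is positive on a dense subset of $\Delta_k$. Corner functions are clearly non-negative.

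\begin{corollary}\label{corCorner}
Consider an admissible scheme, and suppose that $|\Q|=k$ and that $\gamma_\Q$ is a faithful sum of heads of dimensions $r_1,...,r_N$. Then some corner function $f$ on $\Delta_k$ is a sum of heads of the same dimensions. Moreover, $f(\x)>0$ whenever all $x_i>0$.
\end{corollary}
\begin{proof}
Let $f=\gamma_\Q\circ T$. Composing a head with an affine map gives a head of the same dimension. By faithfulness, $f$ is positive where all $x_i>0$ and non-positive on the rest of $\Delta_k$. Each of the latter points is a limit of points where $f>0$, hence $f$ is zero there.
\end{proof}

\subsection{Multilinear differential operators}
The following lemma is the core of the lower bound. It states that a corner function cannot satisfy the differential equation $q(\partial)f=0$, even in the sense of distributions, if $q$ is multilinear. A \emph{test function} is a smooth function whose support is a compact subset of the interior of $\Delta_k$.

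\begin{lemma}\label{lemUniqueness}
Let $f$ be a corner function on $\Delta_k$ and let $q$ be a non-zero multilinear polynomial which is homogeneous of degree $d$. There is a test function $\varphi$ such that
\begin{align}\label{eqPairing}
\int_{\Delta_k}f\cdot q(\partial)\varphi\;\neq\;0 .
\end{align}
\end{lemma}
\begin{proof}
Suppose that the integral in \eqref{eqPairing} is zero for all test functions. We first show that it is then zero for every smooth $\varphi:\R^k\to\R$ that vanishes where $|\x|\geq3/4$. Let $\chi:\R\to[0,1]$ be smooth and non-decreasing, equal to 0 on $]{-\infty},1]$ and equal to 1 on $[2,+\infty[$. For $\varepsilon>0$, define $\chi_\varepsilon(\x)=\prod_i\chi(x_i/\varepsilon)$. Then $\chi_\varepsilon\varphi$ is a test function. Because $q$ is multilinear, the product rule gives
\begin{align}\label{eqLeibniz}
q(\partial)(\chi_\varepsilon\varphi)=\chi_\varepsilon\cdot q(\partial)\varphi+\sum_{\emptyset\neq S\subseteq[k]}(\partial_S\chi_\varepsilon)\cdot\varphi_S
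\end{align}
for some smooth functions $\varphi_S$ that do not depend on $\varepsilon$. No factor of $\chi_\varepsilon$ is differentiated twice, so $\partial_S\chi_\varepsilon$ is non-negative and its integral over $[0,1]^k$ is at most 1. Moreover, for $S\neq\emptyset$ it vanishes unless some $x_i\leq2\varepsilon$. The supremum of $f$ over such points of $\Delta_k$ tends to 0 with $\varepsilon$, since $f$ is uniformly continuous and vanishes when some $x_i=0$. We now multiply \eqref{eqLeibniz} by $f$, integrate over $\Delta_k$ and let $\varepsilon\to0$. The terms with $S\neq\emptyset$ tend to zero, and by dominated convergence we obtain $\int_{\Delta_k}f\cdot q(\partial)\varphi=0$.

Next, choose $\mathbf{s}\in[1,2]^k$ with $q(\mathbf{s})\neq0$. Let $\psi:\R\to\R$ be smooth, equal to 1 on $]{-\infty},1/2]$ and equal to 0 on $[3/4,+\infty[$. We apply the above to
$$
\varphi(\x)=\psi(|\x|)\exp(-\lambda\,\mathbf{s}\cdot\x),\qquad\lambda\geq1 .
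$$
Where $|\x|<1/2$, we have $q(\partial)\varphi=(-\lambda)^dq(\mathbf{s})\exp(-\lambda\,\mathbf{s}\cdot\x)$. On the rest of $\Delta_k$ we have $\mathbf{s}\cdot\x\geq1/2$, so the absolute value of $q(\partial)\varphi$ is at most a constant times $\lambda^d\exp(-\lambda/2)$. It follows that there is a constant $C$, independent of $\lambda$, such that
$$
\int_{\x\in\Delta_k,\,|\x|<1/2}f(\x)\exp(-\lambda\,\mathbf{s}\cdot\x)\,d\x\;\leq\;C\exp(-\lambda/2).
$$
However, $f$ is non-negative, and $\mathbf{s}\cdot\x\leq1/4$ when $\x\in\Delta_k$ and $|\x|\leq1/8$. The left-hand side is thus at least $I\exp(-\lambda/4)$, where $I>0$ is the integral of $f$ over $\{\x\in\Delta_k\mid|\x|\leq1/8\}$. For large $\lambda$, this is a contradiction.
\end{proof}

\subsection{Counting heads}

\begin{proposition}\label{propCount}
Suppose a corner function on $\Delta_k$ is a sum of heads of dimensions $r_1,...,r_N$. For every $d\in[k]$ it holds that
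\begin{align}\label{eqCount}
\sum_{j=1}^N\binom{r_j+d-1}{d}\;\geq\;\binom{k}{d}.
\end{align}
\end{proposition}
\begin{proof}
Write the corner function as $f(\x)=\sum_jg_j(B_j\x)$, where $B_j$ has $r_j$ rows. The homogeneous multilinear polynomials $q$ of degree $d$ form a space of dimension $\binom kd$. For each $j$, the polynomial $q_j(\boldsymbol{\eta})=q(B_j^\top\boldsymbol{\eta})$ is homogeneous of degree $d$ in $r_j$ variables, and it depends linearly on $q$. If \eqref{eqCount} fails, there is thus some $q\neq0$ with $q_1=\dots=q_N=0$.

For smooth $g$, the chain rule shows that $q(\partial)$ maps $g(B_j\x)$ to $(q_j(\partial)g)(B_j\x)=0$. Integration by parts then gives $\int g(B_j\x)\cdot q(\partial)\varphi(\x)\,d\x=0$ for every test function $\varphi$. The same holds for $g=g_j$, since $g_j$ is a uniform limit of polynomials on the compact set $B_j\Delta_k$. Summing over $j$ contradicts Lemma \ref{lemUniqueness}.
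\end{proof}

For $N=d=1$, the proposition states that a single head needs dimension at least $k$. Together with Corollary \ref{corCorner}, this recovers both the impossibility of linear scoring functions and, whenever a continuous faithful $\gamma_\Pp:\R^n\to\R$ exists, the bound $n\geq|\Pp|$ from \cite{Sch}. The new information comes from larger values of $d$.

\begin{proposition}\label{propLower}
Suppose a corner function on $\Delta_k$ is a sum of $N$ heads of dimension $r$, where $1\leq r<k$. It holds that
$$
\ln N\geq\frac{c^2}{2(k+r)}\geq\frac{c^2}{4k}
\qquad\text{and}\qquad
N\geq\frac{2^k}{(k+1)(2ek/r)^r}.
$$
\end{proposition}
\begin{proof}
Let $d=\lceil c/2\rceil$. From \eqref{eqCount} we find $N\geq\prod_{i=0}^{d-1}\frac{k-i}{r+i}$, where every factor is greater than 1. Using $\ln(s/t)\geq2(s-t)/(s+t)$ for $s\geq t>0$, we obtain
$$
\ln N\geq\frac{2}{k+r}\sum_{i=0}^{d-1}(c-2i)=\frac{2d(c-d+1)}{k+r}\geq\frac{c^2}{2(k+r)}.
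$$
For the second bound, let $d=\lfloor k/2\rfloor$. Then $\binom kd\geq2^k/(k+1)$, while $\binom{r+d-1}{d}=\binom{r+d-1}{r-1}\leq\binom{2k}{r}\leq(2ek/r)^r$.
\end{proof}

The first of these bounds says little when $c<\sqrt k$. In that case we can do better, because a small number of heads can only ignore a small number of directions in total.

\begin{proposition}\label{propSmall}
Let $1\leq r<k$. Suppose that, in an admissible scheme, a faithful $\gamma_\Q$ with $|\Q|=k$ is a sum of $N$ heads of dimension $r$. It holds that $N\ln N\geq c/4$.
\end{proposition}
\begin{proof}
Let $f(\x)=\sum_jg_j(B_j\x)$ be the corner function from Corollary \ref{corCorner}. Choose a subspace $W_j\subseteq\ker B_j$ of dimension $c$ for each $j$. Let $U=W_1+\dots+W_N$ and $K=\dim U$, so that $c\leq K\leq Nc$. There is a set $J$ of $K$ coordinates such that the projection of $U$ onto $\R^J$ is a bijection. Let $L:\R^J\to U$ be its inverse. Define $\mathbf{y}$ by $y_i=0$ for $i\in J$ and $y_i=1/(2k)$ otherwise.

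Identify $\R^J$ with $\R^K$. For a sufficiently small $\delta>0$ and every $\mathbf{t}\in\Delta_K$, the point $\mathbf{y}+\delta L\mathbf{t}$ belongs to $\Delta_k$. Its coordinates in $J$ are those of $\delta\mathbf{t}$, and its other coordinates are positive. Hence $\mathbf{t}\mapsto f(\mathbf{y}+\delta L\mathbf{t})$ is a corner function on $\Delta_K$. Its $j$\textsuperscript{th} summand is invariant under translations from the $c$-dimensional subspace $L^{-1}W_j$. As corner functions are not constant, we have $K>c$, and the summands are heads of dimension $K-c$. Proposition \ref{propLower} now gives $\ln N\geq c^2/(4K)\geq c/(4N)$.
\end{proof}

\section{Constructions with few heads}\label{secUpper}
In this section we use the standard scheme, and we write $x_1,...,x_k$ for the coordinates that correspond to $\Q$. A function of these coordinates is faithful if, on $[0,+\infty[^k$, it is positive when all $x_i>0$ and zero otherwise.

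The baseline follows from the classical polarisation identity (see e.g.\ \cite[Section 1.1]{Tei}):
$$
x_1\cdots x_m=\frac{1}{2^{m-1}m!}\sum_{\sigma_2,...,\sigma_m\in\{-1,1\}}\sigma_2\cdots\sigma_m\,(x_1+\sigma_2x_2+\dots+\sigma_mx_m)^m .
$$
Taking $m=c+1$ and multiplying by the remaining $r-1$ coordinates, we find
\begin{align}\label{eqBaseline}
N(k,r)\leq2^{c}.
\end{align}
To improve on this, we divide the coordinates into disjoint blocks $D_1,D_2,...$ and consider the block minima
$$
y_l=\min_{i\in D_l}x_i .
$$
We regard these as functions on all of $\R^k$. Adding $t$ to every coordinate in $D_l$ increases $y_l$ by $t$.

\subsection{Heads that discard few dimensions}
We first generalise the example from Section \ref{secExFive}.

\begin{proposition}\label{propChain}
If $c\geq 1$ and $c(c+3)/2\leq k$, then $N(k,k-c)\leq c+1$.
\end{proposition}
\begin{proof}
Choose disjoint blocks $D_1,...,D_c$ with $|D_l|=c-l+2$. They contain $c(c+3)/2$ coordinates in total. Let $\pi$ be the product of the remaining coordinates, so that $\pi y_1\cdots y_c$ is faithful. Let $v_l$ be one fixed coordinate from $D_l$, and let $z_l=y_l-v_l$. Substituting $y_l=v_l+z_l$ for one block at a time yields
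$$
\pi y_1\cdots y_c=\pi z_1\cdots z_c+\sum_{l=1}^c\pi\,z_1\cdots z_{l-1}\,v_l\,y_{l+1}\cdots y_c .
$$
The function $z_l$ does not change if we add the same number to all coordinates in $D_l$. The first term is thus invariant under translations from a subspace of dimension $c$. The $l$\textsuperscript{th} term of the sum is invariant under such shifts of $D_1,...,D_{l-1}$, and it does not depend on the $c-l+1$ coordinates of $D_l$ other than $v_l$. This again gives a subspace of dimension $c$.
\end{proof}

\subsection{The general case}
For larger $c$, the blocks have to be smaller. We then expand the product of the block minima into functions of the sums $y_S=\sum_{l\in S}y_l$. There are exponentially many of these, but most of them ignore so many blocks that they can share a head.

\begin{lemma}\label{lemGrouping}
Let $b,c\geq1$ and $u=\lceil c/b\rceil$. Let $D_1,...,D_{c+1}\subseteq[k]$ be disjoint blocks of size at least $b$, and let $\x'$ be the vector of coordinates outside these blocks. For any continuous functions $h_S$, the function
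$$
\sum_{S\subseteq[c+1]}h_S(y_S,\x')
$$
is a sum of at most $\sum_{i=0}^{u}\binom{c+1}{i}$ heads of dimension $k-c$. If every $h_S$ is computed by a ReLU network, these are ReLU heads.
\end{lemma}
\begin{proof}
For each $S$, let $R=[c+1]\setminus S$. First suppose $|R|<u$. Since $u\leq c$, the set $S$ is not empty. The term $h_S(y_S,\x')$ does not depend on the blocks in $R$. It also remains unchanged if, for each $l\in S$, we add $t_l$ to all coordinates in $D_l$, provided that $\sum_{l\in S}t_l=0$. It is thus invariant under a subspace of dimension at least
$$
b|R|+|S|-1\geq|R|+|S|-1=c .
$$
We use one head for each of these $\sum_{i<u}\binom{c+1}{i}$ terms.

We group the remaining terms according to the $u$ smallest elements of $R$. This gives at most $\binom{c+1}{u}$ groups. The sum of the terms in a group does not depend on $u$ of the blocks, and thus on at least $ub\geq c$ coordinates. Hence one head per group suffices. The last claim holds because ReLU networks can compute minima, and are closed under sums and composition.
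\end{proof}

\begin{proposition}\label{propUpper}
Let $1\leq r<k$, $b=\lfloor k/(c+1)\rfloor$ and $u=\lceil c/b\rceil$. It holds that
$$
N(k,r)\leq\sum_{i=0}^{u}\binom{c+1}{i}\leq\left(\frac{ek}{c}\right)^u .
$$
If $c\geq\sqrt k$, we furthermore have $u\leq5c^2/k$.
\end{proposition}
\begin{proof}
Partition $[k]$ into $m=c+1$ blocks of size at least $b$. The function
$$
m!\,y_1\cdots y_m=\sum_{S\subseteq[m]}(-1)^{m-|S|}\,(y_S)^m
$$
is faithful. To see that the identity holds, note that a monomial which does not involve some $y_l$ cancels when $S$ is paired with $S\cup\{l\}$. The only monomial of degree $m$ that involves every $y_l$ is $y_1\cdots y_m$. The first inequality now follows from Lemma \ref{lemGrouping}. The second follows from $\sum_{i\leq u}\binom mi\leq(em/u)^u$ and $m/u\leq mb/c\leq k/c$. Finally, $b\geq k/(2(c+1))\geq k/(4c)$, so $u\leq4c^2/k+1$. This is at most $5c^2/k$ if $c\geq\sqrt k$.
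\end{proof}

\subsection{ReLU heads}
The preceding construction uses powers, which ReLU networks cannot compute exactly. It is not enough to approximate them uniformly, as the sign has to remain correct arbitrarily close to the boundary. We therefore use an approximation whose error is proportional to the smallest coordinate.

\begin{proposition}\label{propReLU}
Let $2\leq r<k$, $b=\lfloor k/(c+2)\rfloor$ and $u=\lceil c/b\rceil$. In the standard scheme, there is a faithful $\gamma_\Q$ which is a sum of
$$
N\leq(c+2)\sum_{i=0}^{u}\binom{c+1}{i}
$$
ReLU heads of dimension $r$. If $c\geq\sqrt k$, then $\ln N\leq\frac{9c^2}{k}\ln\frac{ek}{c}$.
\end{proposition}
\begin{proof}
Partition $[k]$ into $m=c+2$ blocks of size at least $b$, and fix $0<\varepsilon<4^{1-m}/m$. Let $\phi:[0,+\infty[\,\to\R$ interpolate $\exp(-t)$ linearly on a fine grid in a long interval $[0,\tau]$, and let it be constant beyond $\tau$. We can choose $\tau$ and the grid such that $\rho(t)=\phi(t)-\exp(-t)$ is $\varepsilon$-Lipschitz and bounded by $\varepsilon$ in absolute value. We can write $\phi(t)=\alpha_0+\sum_s\alpha_s\relu(\tau_s-t)$, where the $\tau_s$ are the positive grid points. Define
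$$
H(t,z)=\alpha_0z+\sum_s\alpha_s\relu(\tau_sz-t).
$$
For $t\geq0$, we have $H(t,0)=0$, and $H(t,z)=z\,\phi(t/z)$ if $z>0$. We now define
$$
\gamma_\Q=\sum_{l=1}^mF_l,\qquad\text{where}\qquad F_l=\sum_{S\subseteq[m]\setminus\{l\}}(-1)^{|S|}H(y_S,y_l).
$$
We can apply Lemma \ref{lemGrouping} to each $F_l$, using the $c+1$ blocks other than $D_l$. This gives the stated number of ReLU heads.

To verify faithfulness, let $\x\in[0,+\infty[^k$ and $\mu=\min_ly_l=\min_ix_i$. If $y_l=0$, then every term of $F_l$ is zero. If $y_j=0$ for some $j\neq l$, then the terms of $F_l$ for $S$ and $S\cup\{j\}$ cancel. Hence $\gamma_\Q=0$ if $\mu=0$. If $\mu>0$, we have
$$
F_l=y_l\prod_{j\neq l}\bigl(1-\exp(-y_j/y_l)\bigr)+E_l,\qquad\text{where}\qquad E_l=y_l\sum_{S\subseteq[m]\setminus\{l\}}(-1)^{|S|}\rho(y_S/y_l).
$$
If $y_l=\mu$, then $|E_l|\leq2^{m-1}\varepsilon\mu$, as $\rho$ is bounded by $\varepsilon$. Otherwise, $y_j=\mu$ for some $j\neq l$, and the same bound follows by pairing $S$ with $S\cup\{j\}$ and using the Lipschitz condition. Each $F_l-E_l$ is non-negative, and it is at least $\mu(1-1/e)^{m-1}\geq2^{1-m}\mu$ if $y_l=\mu$. It follows that $\gamma_\Q\geq\mu(2^{1-m}-m2^{m-1}\varepsilon)>0$.

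Finally, suppose $v=c^2/k\geq1$. From $b\geq k/(2(c+2))\geq k/(6c)$ we find $u\leq7v$. As in Proposition \ref{propUpper}, the sum of binomial coefficients is at most $(ek/c)^u$. Moreover, $\ln(c+2)\leq\ln(3v)+\ln(k/c)\leq2v\ln(ek/c)$. Adding the two contributions gives the bound on $\ln N$.
\end{proof}

\section{The trade-off and its implications for reasoning}\label{secTradeoff}
We can now combine the two sides. Table \ref{tabSummary} shows the resulting growth rates.

\begin{theorem}\label{thmMain}
Let $1\leq r<k$ and $c=k-r$.
\begin{enumerate}
\item If $c\geq\sqrt k$, then $\displaystyle\frac{c^2}{4k}\leq\ln N(k,r)\leq\frac{5c^2}{k}\ln\frac{ek}{c}$.
\item If $c<\sqrt k$, then $\displaystyle\frac{c}{4\ln(c+1)}\leq N(k,r)\leq c+1$.
\item In all cases, $\displaystyle\frac{2^k}{(k+1)(2ek/r)^r}\leq N(k,r)\leq2^{k-r}$.
\end{enumerate}
The lower bounds hold in every admissible scheme, and the upper bounds are achieved in the standard scheme.
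\end{theorem}
\begin{proof}
The lower bounds in the first and third claims follow from Corollary \ref{corCorner} and Proposition \ref{propLower}. The corresponding upper bounds are Proposition \ref{propUpper} and \eqref{eqBaseline}. If $c<\sqrt k$, then $k\geq c^2+1\geq c(c+3)/2$, as $c$ is an integer. Proposition \ref{propChain} thus gives $N(k,r)\leq c+1$. Proposition \ref{propSmall} then gives $N(k,r)\ln(c+1)\geq c/4$.
\end{proof}

\begin{table}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Dimension of the heads} & \textbf{Smallest number of heads}\\
\midrule
$r=k-\lfloor k^\theta\rfloor$, with $0<\theta<1/2$ & $k^{\theta-o(1)}$\\
$r=k-O(\sqrt k)$ & at most polynomial in $k$\\
$r=k-\omega(\sqrt{k\ln k})$ & superpolynomial in $k$\\
$r=k-\lfloor k^\theta\rfloor$, with $1/2<\theta<1$ & $\exp(k^{2\theta-1+o(1)})$\\
$r=\lfloor\theta k\rfloor$, with $0<\theta<1$ & $2^{\Theta(k)}$\\
$r=o(k)$ & $2^{k-o(k)}$\\
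\bottomrule
\end{tabular}
\caption{Growth of $N(k,r)$ as $k\to\infty$, for fixed $\theta$, as implied by Theorem \ref{thmMain}.\label{tabSummary}}
\end{table}

\subsection{Propositional reasoning}
In \cite[Section 5]{Sch}, a knowledge base is encoded by introducing, for each possible world, the property that this world is excluded. A formula $\alpha$ is then entailed iff the properties of all its countermodels hold. Theorem \ref{thmMain} thus describes the cost of checking $\alpha$, with $k$ the number of countermodels of $\alpha$, assuming that every knowledge base has an embedding. In a language with $a$ atoms, a single atom already has $k=2^{a-1}$ countermodels. To check whether this atom is entailed, using heads of dimension at most $(1-\varepsilon)k$, we then need at least $\exp(\varepsilon^22^{a-3})$ heads. This number is doubly exponential in the number of atoms.

Under the weak semantics of \cite{Sch}, where a property holds if its score is non-negative, conjunctions can sometimes be checked with a linear function. The difficulty then moves to disjunctions. Indeed, suppose $X$ is convex, the $\gamma_p$ are affine and exhaustiveness holds for the weak semantics. Suppose that $\gamma(\e)\geq0$ iff $\gamma_p(\e)\geq0$ for some $p\in\Q$. The functions $-\gamma_p$ then form a scheme of type (L), for which $-\gamma$ is faithful. All our lower bounds therefore apply to $\gamma$.

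\subsection{Averages of finitely many sources}
A trained model only has to be correct on the embeddings that it can actually encounter. Our exponential bounds do not depend on the pooling principle being satisfied elsewhere.

\begin{corollary}\label{corFinite}
Let $1\leq r<k$, let $\e^0,...,\e^k\in\R^n$ be arbitrary, and let $\gamma$ be a sum of $N$ heads of dimension $r$. Suppose that for every non-empty finite multiset of indices from $\{0,...,k\}$, the value of $\gamma$ at the average of the corresponding vectors is positive iff each of $1,...,k$ occurs in the multiset. Then $N$ satisfies both bounds of Proposition \ref{propLower}.
\end{corollary}
\begin{proof}
Let $f=\gamma\circ T$, with $T$ as in \eqref{eqT}. At the rational points of $\Delta_k$, the function $f$ is positive if all $x_i>0$ and non-positive otherwise. Rational points are dense in $\Delta_k$ and in each of its faces. By continuity, $f$ is a corner function.
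\end{proof}

Two assumptions cannot be dropped. If heads may be discontinuous, $k$ heads of dimension 1 suffice in the standard scheme, as we can count the positive coordinates. If we are promised a margin, for instance because the number of sources is bounded in advance, then $k$ ReLU units suffice \cite[Section 5.4]{Sch}. Our bounds describe the cost of a continuous scoring function which has to be correct for any number of sources.

\section{Discussion and related work}\label{secRelated}

\subsection{Expressivity of pooling}
The setting of this paper, and the case of a single head, are due to Schockaert \cite{Sch}. Sch\"onherr and Lutz \cite{SL} characterised the properties, among those definable in monadic second-order logic, which Graph Neural Networks with mean aggregation can express on graphs of all sizes. They also found that continuity makes an essential difference. Their results concern which properties are expressible, rather than the size of the networks involved. Lower bounds on the dimension of a single pooled embedding are known for the representation of general continuous set functions \cite{Wag,SNS}. In our setting the embedding may be arbitrarily large, and the obstacle lies in the way it is read. The number of heads has also been studied for attention layers that compute Boolean functions \cite{RST}, which is a different model from \eqref{eqHeads}.

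\subsection{Sums of ridge functions}
Heads are known in approximation theory as (multivariate) ridge functions. The observation that they are annihilated by $q(\partial)$ when $q$ vanishes on their row space is standard, and underlies the density criterion of Lin and Pinkus \cite{LP}. Geuchen et al.\ \cite{GSSV} study how well sums of such functions approximate Sobolev functions. Schicho et al.\ \cite{STW} study which sets can be the positivity set of a sum of absolute values of affine functions.

The closest earlier bounds concern the specific function $x_1\cdots x_k$. Writing it as a linear combination of $k$\textsuperscript{th} powers of linear forms takes exactly $2^{k-1}$ terms \cite{RS}. Exponential lower bounds for approximating it with one hidden layer of smooth units were given in \cite{LTR,RT}. Decompositions of a polynomial into polynomials of a few linear forms are discussed by Teitler \cite{Tei}, following work by Carlini. For the product, and with polynomial heads, inequality \eqref{eqCount} is the familiar bound obtained by counting partial derivatives \cite{NW,Tei}. These arguments fix the target function and examine its Taylor coefficients, whereas faithfulness only fixes the sign, and our heads need not have derivatives. Lemma \ref{lemUniqueness} bridges this gap. Its second step is a standard Laplace transform argument for propagating zeros. We are not aware of earlier work showing that the count applies to all continuous functions with this sign pattern, or that it is then nearly attained.

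The size of ReLU networks that compute or approximate the maximum has been studied in \cite{SRV,Saf}. These results also concern a fixed target function, and they bound the width of networks of a given depth. Our lower bounds allow heads of arbitrary depth and size.

\section{Conclusions}
We have quantified how far the dimension of a scoring module can be reduced below the number of properties, if several continuous modules are added up and a conjunction has to be recognised exactly under the strict semantics. Up to about $\sqrt k$ dimensions can be removed at little cost. Beyond that point, the logarithm of the number of heads grows as $(k-r)^2/k$, up to a factor $O(\ln(ek/(k-r)))$. We have not determined whether this factor is necessary. It also remains open whether comparable savings are possible with smooth heads, since our constructions rely on the minimum. For the design of pooling architectures, the results imply that an ensemble of moderate size whose members are substantially narrower than $k$ cannot replace one module that sees all $k$ properties, unless a margin is available.

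\end{document}
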